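# Minimum Sampling Rate for Self-triggered Quantized Stabilization of Noise-free Linear Systems under DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rarely the sensor of a quantized control loop can transmit under denial-of-service (DoS) attacks. The plant is a noise-free, controllable and observable discrete-time linear system with entropy $h>0$. Packets take $M$ values and are acknowledged, and at most $\kappa+\rho s$ of the first $s$ steps are attacked. The scheme is deterministic and known to the attacker. We assume $h<(1-\rho)\ln M$, which is necessary for stabilization. If the attacker reads the packets, or if the schedule ignores their contents, the minimum average sampling rate is $\rho+h/\ln M$. If the attacker sees only past transmission times, self-triggering can do much better, because the symbols that stabilize the plant also hide the schedule. We find the exact minimum of the rate that can be guaranteed for almost every initial state. The result covers attackers that can or cannot listen while jamming, and both worst-case and almost sure exponential stability. For an attacker that listens while jamming, almost sure stability, and $\min\{M^\rho,M^{1-\rho}\}\ge4$, the minimum is the smallest $f$ with $(1-\rho)f\ln M\ge\max\{h,H(f)\}$, where $H$ is the binary entropy. Against this attacker, a sampling rate below $\rho$ is impossible if $M\le16$, and possible if $M\ge17$ and $h$ is small.

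## 1 Introduction

A sensor in a networked control system pays for every transmission, and each transmission carries finitely many bits. Self-triggered control reduces the number of transmissions: the next sampling time is computed from the data at hand, and the sensor sleeps until then (Heemels et al., 2012). The number of bits needed is given by the data-rate theorem (Nair and Evans, 2003; Tatikonda and Mitter, 2004). Wakaiki (2023) joined the two subjects by computing sampling times from quantized states alone.

DoS attacks add a third constraint (De Persis and Tesi, 2015). Their interplay with quantization under periodic sampling was studied by Wakaiki et al. (2020) and Feng et al. (2021). Liu et al. (2023), whose work is our starting point, designed self-triggered schemes with quantized output that tolerate DoS of bounded average duration. They observed that longer inter-sampling times cost resilience. Their conditions are sufficient ones for particular schemes, so they do not tell how much of this trade-off is unavoidable.

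Their analysis supposes that an attacker who knows the triggering mechanism can aim at the sampling times. The same concern led Cetinkaya et al. (2020) to replace self-triggering by random transmission times, and Haroon et al. (2026) recently constructed sparse attacks on self-triggered loops. If the attacker can aim, the sensor must transmit more often than the attacker can jam, and little remains of the savings.

However, an attacker who knows the mechanism need not know the data fed to it. An unstable plant keeps producing symbols that such an attacker cannot predict, and a self-triggering mechanism can turn them into unpredictable sampling times. This secrecy is limited. The observed schedule reveals part of it, and the attacker can cut its supply by blocking packets.

This paper resolves that competition exactly, over all deterministic encoders, controllers and self-triggering mechanisms. We consider a noise-free plant with entropy $h$, acknowledged $M$-ary packets, and an attacker with duration ratio $\rho$ who may save unused budget. Throughout, $0<h<(1-\rho)\ln M$, and the sampling rate is guaranteed for almost every initial state. The answer is simplest for almost sure stability, an attacker who sees all past transmission times but no packet contents, and $\min\{M^\rho,M^{1-\rho}\}\ge4$. The minimum sampling rate is then the smallest $f$ such that

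$$(1-\rho)\,f\ln M\ \ge\ \max\{h,\ H(f)\}.$$

Thus the delivered data rate must cover both the entropy of the plant and the entropy of the schedule, and the same bits count toward both.

The closest mathematical work concerns repeated games with bounded entropy (Neyman and Okada, 2000; Gossner and Vieille, 2002; Gossner and Tomala, 2007; Valizadeh and Gohari, 2019). From it we take the idea of balancing the entropy gained against the entropy revealed, and the use of hashing. Our problem differs in that the opponent controls the supply of entropy, has a budget that must hold at all times, and must be prevented from destabilizing a plant. Letting the data choose a hopping pattern also appears in message-driven frequency hopping (Ling and Li, 2009).

In the setting above, our contributions are the following.

- **c1)** We prove a lower bound on the sampling rate of every stabilizing scheme. It comes from an attack whose decision threshold sweeps slowly through all values.
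- **c2)** We give deterministic self-triggered schemes, with no secret key, that approach this bound. In the worst-case version, exponential stability holds for all initial states in a known box and all admissible attacks. Only the saving in transmissions depends on secrecy.
- **c3)** We derive closed forms. They show when self-triggering matches the bound for secret random schedules, and they reveal a sharp threshold at four bits per packet for attackers that listen while jamming.

We write $\mathbb N_0$ for the nonnegative integers, $\|\cdot\|$ for the maximum norm, and $\ln^+x:=\ln\max\{x,1\}$. The binary entropy is $H(p):=-p\ln p-(1-p)\ln(1-p)$, with $H(0)=H(1)=0$. It is concave, and $H(p)/p$ decreases strictly from $\infty$ to $0$ on $(0,1]$. The letter $c$ denotes constants independent of time.

## 2 Preliminaries and Problem Formulation

Consider the plant

$$x_{s+1}=Ax_s+Bu_s,\qquad y_s=Cx_s,\qquad x_s\in\mathbb R^n,\quad s\in\mathbb N_0. \tag{1}$$

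**Assumption 2.1** (Plant and initial state). The pair $(A,B)$ is controllable and $(C,A)$ is observable. The state $x_0$ lies in a known box $\mathcal X:=\{x:\|x\|\le E_{in}\}$, where $E_{in}>0$.

Let $\mathbb P$ be the uniform distribution of $x_0$ on $\mathcal X$. "Almost surely" (a.s.) therefore means for Lebesgue-almost every initial state.

The controller-to-actuator channel is ideal. At a sampling time the sensor measures $y_s$ and sends one of $M\ge2$ symbols. Put $L:=\ln M$. Let $a_s,j_s\in\{0,1\}$ indicate sampling and attack at step $s$, so that $d_s:=a_s(1-j_s)$ indicates a delivery. Define

$$S_s:=\sum_{i<s}a_i,\qquad \Phi_s:=\sum_{i<s}j_i,\qquad D_s:=\sum_{i<s}d_i,\qquad Z_s:=s-S_s .$$

The *record* $w_s$ lists, for each step $i<s$, either "idle", "lost", or the delivered symbol. Deliveries are acknowledged without error or delay, so both ends know the record.

**Definition 2.1.** A *scheme* consists of three deterministic Borel rules:

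- a self-triggering mechanism, which computes $a_s$ from $w_s$;
- an encoder, which computes the symbol from $w_s$ and the outputs sampled up to time $s$;
- a controller, which computes $u_s$ from $w_{s+1}$.

Idle steps add no information, so the next sampling time can be computed at the current one. The observer-based scheme of Liu et al. (2023) is of this form.

**Assumption 2.2** (DoS duration). For given $\kappa\ge0$ and $\rho\in(0,1)$, the attack is *admissible*, that is,

$$\Phi_s\le\kappa+\rho s\qquad\text{for all }s\in\mathbb N_0. \tag{2}$$

This is the model of Wakaiki et al. (2020) and Liu et al. (2023). The attacker knows the plant model and the scheme, and chooses $j_s$ as a function of its *view* $o_s$. We distinguish three classes.

- An *informed* attacker reads the packets: $o_s=w_s$.
- A *full-duplex* attacker detects all past transmissions: $o_s=(a_0,\dots,a_{s-1})$.
- A *half-duplex* attacker cannot listen while jamming: $o_s=(d_0,\dots,d_{s-1})$.

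Such a *policy* is admissible if (2) holds along every sequence of observations. Randomized attackers are covered by fixing their coin tosses.

Fix a target decay parameter $\omega\in(0,1]$.

**Definition 2.2.** A scheme is *uniformly stabilizing* if there are $\omega'\in(0,\omega)$ and $\Omega$ such that $\|x_s\|\le\Omega E_{in}\omega'^s$ for all $s$, all $x_0\in\mathcal X$ and all admissible attack sequences. It is *almost surely stabilizing* against a class if there is $\omega'\in(0,\omega)$ such that $\sup_s\omega'^{-s}\|x_s\|<\infty$ a.s. under every admissible policy of that class.

For $\omega=1$, the first notion is the exponential stability studied by Liu et al. (2023).

**Definition 2.3.** Given a stability notion and an attacker class, the *minimum sampling rate* $f^*$ is the infimum of all $f$ for which some stabilizing scheme satisfies $\limsup_sS_s/s\le f$ a.s. under every admissible policy of the class.

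Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and set

$$h:=\sum_{i=1}^n\ln^+\frac{|\lambda_i|}{\omega},\qquad r:=\frac hL .$$

For $\omega=1$, $h$ is the entropy of the plant.

**Assumption 2.3.** It holds that $0<r<1-\rho$.

Remark 3.1 shows that the upper bound is necessary. Assumptions 2.1–2.3 are in force from now on.

We will identify $f^*$ with the value of a three-variable program. Define the nonincreasing function

$$\gamma(f):=\begin{cases} r, & \text{for almost sure stability},\\[3pt] \dfrac{r(1-f)}{1-\rho-r}, & \text{for uniform stability}.\end{cases} \tag{3}$$

A *triple* $(\alpha,\beta,\theta)$ satisfies $\alpha,\beta\ge0$, $\alpha+\beta\le1$ and $\theta\in(0,1]$. Its sampling and delivery rates are

$$f:=\alpha+\beta\theta,\qquad g:=\theta(\alpha+\beta-\rho).$$

It describes a sensor that, as seen by the attacker, samples surely in a fraction $\alpha$ of the steps and with probability $\theta$ in a fraction $\beta$. The triple is *feasible* if $g\ge\gamma(f)$ and

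$$\begin{cases}\theta=1, & \text{informed attacker},\\ \beta H(\theta)\le Lg, & \text{full-duplex attacker},\\ H(\theta)\le L\theta, & \text{half-duplex attacker}.\end{cases} \tag{4}$$

Put

$$f_{\min}:=\min\{\alpha+\beta\theta:\ (\alpha,\beta,\theta)\text{ is feasible}\}. \tag{5}$$

Since $\gamma(\rho+r)=r$, the triple $(\rho+r,0,1)$ is always feasible. Feasible triples with $f\le\rho+r$ have $\theta\ge g\ge r$ and form a compact set. Hence the minimum exists, and $f_{\min}\le\rho+r<1$. If $\theta=1$, feasibility reads $f-\rho\ge\gamma(f)$. So $f_{\min}=\rho+r$ for the informed attacker.

We use the following martingale form of the Hájek–Rényi inequality.

**Lemma 2.1** (Chow, 1960). *Let $\{X_i\}_{i\ge t}$ be square-integrable martingale differences. For every $\eta>0$,*

$$\mathbb P\Big(\Big|\sum_{i=t}^{u-1}X_i\Big|\ge\eta u\ \text{ for some }u>t\Big)\le\frac1{\eta^2}\sum_{i\ge t}\frac{\mathbb E X_i^2}{(i+1)^2}.$$

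*If the series converges, then $\sum_{t\le i<u}X_i=o(u)$ a.s.*

## 3 Self-triggered Control: Lower Bound

We first count the deliveries that stability requires. We then bound the unpredictability of the schedule, and finally construct an attack that exploits both bounds.

### 3.1 Required Deliveries

We need two elementary facts. The second is the usual volume argument behind the data-rate theorem.

**(F1)** Under a fixed policy, at most $M^k$ records $w_s$ with $D_s=k$ can occur. Indeed, $a_i$ and $j_i$ are functions of $w_i$, so the string of delivered symbols determines the record recursively.

**(F2)** For every $R>0$ there is $c_R$ such that, for all $s$ and all fixed inputs $u_0,\dots,u_{s-1}$, the set of initial states with $\|x_s\|\le R\omega^s$ has probability at most $c_Re^{-hs}$.

To see (F2), split $\mathbb R^n=V_+\oplus V_-$ into the invariant subspaces belonging to $|\lambda|>\omega$ and $|\lambda|\le\omega$. The $V_-$-component of $x_0$ is bounded. Its $V_+$-component is confined to a set of volume at most $c(R\omega^s)^{\dim V_+}|\det A|_{V_+}|^{-s}=cR^{\dim V_+}e^{-hs}$.

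**Lemma 3.1.** *Let a scheme be stabilizing in either sense, and let $\gamma$ be the corresponding function in (3). Under every admissible policy of the class considered,*

$$D_s\ge s\,\gamma(S_s/s)-o(s)\quad\text{a.s.} \tag{6}$$

**Proof.** Consider almost sure stability. The record $w_s$ determines $u_0,\dots,u_{s-1}$. By (F1) and (F2), for $\varepsilon>0$,

$$\mathbb P\big(D_s\le(r-\varepsilon)s,\ \|x_s\|\le R\omega^s\big)\le2M^{(r-\varepsilon)s}c_Re^{-hs}=2c_Re^{-\varepsilon Ls}.$$

The Borel–Cantelli lemma, applied for all integers $R$ and rational $\varepsilon$, gives (6).

Now consider uniform stability. Fix a record $w$ of length $s$ that occurs under the policy and has $k$ deliveries and $z$ idle steps. Put $T:=\max\{s,\lfloor(z+k)/(1-\rho)\rfloor\}$. Consider the attack sequence that jams exactly the lost steps of $w$ and the steps in $[s,T)$.

This sequence is admissible. Up to time $s$ it is dominated by the original attack. For $s<t\le T$, it jams $t-z-k\le\rho t$ of the first $t$ steps.

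Every initial state that produces $w$ under the policy also produces $w$ under this sequence. Nothing is delivered in $[s,T)$, so all these states receive the same inputs before time $T$. Uniform stability and (F2) give $\mathbb P(w_s=w)\le ce^{-hT}$. By (F1),

$$\mathbb P(D_s=k,\ Z_s=z)\le c\exp\Big(L\Big[k-\frac{r(z+k)}{1-\rho}\Big]\Big).$$

The pairs $(k,z)$ for which the bracket is at most $-\varepsilon s$ have total probability at most $c(s+1)^2e^{-\varepsilon Ls}$. By Borel–Cantelli, $(1-\rho-r)D_s\ge rZ_s-o(s)$ a.s., which is (6). ∎

**Remark 3.1** (Necessity of $r<1-\rho$). Suppose $r\ge1-\rho$. The attack with $\Phi_s=\lfloor\rho s\rfloor$ forces $D_s\le(1-\rho)s+1$. The first part of the proof, with $\omega'$ in place of $\omega$, shows that stability requires $\liminf_sD_s/s>r$. Hence no scheme is stabilizing in either sense.

### 3.2 Predictability of the Schedule

For a fixed scheme and policy, the attacker's forecast is

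$$p_s:=\mathbb P(a_s=1\mid o_s),$$

taken to be zero on views of probability zero. We write $\mathbb P(o_s)$ for the probability of the realized view. Let $\ell_i:=1$ for a full-duplex attacker and $\ell_i:=1-j_i$ for a half-duplex attacker.

**Lemma 3.2.** *Fix a scheme and a policy. The following hold a.s., where s2) and s3) concern the two duplex classes:*

- s1) $D_s=\sum_{i<s}(1-j_i)p_i+o(s)$;
- s2) $-\ln\mathbb P(o_s)=\sum_{i<s}\ell_iH(p_i)+o(s)$;
- s3) $\sum_{i<s}\ell_iH(p_i)\le LD_s+o(s)$.

**Proof.** In every class, $j_i$ is a function of $o_i$ and $d_i$ is a function of $o_{i+1}$. So $d_i-(1-j_i)p_i$ are bounded martingale differences, and Lemma 2.1 gives s1).

Next, $-\ln\mathbb P(o_s)$ is the sum over $i<s$ of $-\ell_i\ln\mathbb P(a_i\mid o_i)$. This term is a function of $o_{i+1}$. Given $o_i$, it has mean $\ell_iH(p_i)$ and second moment at most $p_i\ln^2p_i+(1-p_i)\ln^2(1-p_i)\le2$. Lemma 2.1 gives s2).

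Finally, $D_s$ is a function of $o_s$, and $o_s$ is a function of $w_s$. By (F1), at most $M^k$ views have $D_s=k$. Hence the event $\mathbb P(o_s)\le e^{-LD_s-\varepsilon s}$ has probability at most $(s+1)e^{-\varepsilon s}$. Borel–Cantelli and s2) give s3). ∎

### 3.3 A Sweeping Attack

The attacker would like to jam the fraction $\rho$ of steps with the largest forecasts. The right threshold is not known in advance, and the scheme can react to any fixed choice. We therefore lower the threshold very slowly and examine the moment at which the budget runs out.

**Theorem 3.1.** *Fix a stability notion and an attacker class. For every stabilizing scheme there is a policy of that class, satisfying (2) with $\kappa=0$, under which*

$$\limsup_{s\to\infty}S_s/s\ge f_{\min}\quad\text{a.s.}$$

*If the sampling decisions do not depend on the values of the delivered symbols, then $f_{\min}$ can be replaced by $\rho+r$ in each of the three classes.*

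**Proof.** *Step 1: the policy.* Let $\vartheta_s:=2\sin(\ln\ln(s+3))$. For every $\varepsilon\in(0,1)$,

$$\max_{\varepsilon s\le i\le s}|\vartheta_i-\vartheta_s|\to0\qquad(s\to\infty). \tag{7}$$

Let $\zeta_s\in\{0,1\}$ be independent coins, also independent of $x_0$, with mean $\eta_s:=(s+1)^{-1/2}$. For each coin sequence, set $j_s=1$ if and only if

$$p_s>\vartheta_s,\qquad\zeta_s=0,\qquad\text{and}\qquad\Phi_s+1\le\rho(s+1). \tag{8}$$

This recursion is well defined, because the function $p_s$ depends only on the policy before time $s$. The last condition ensures $\Phi_s\le\rho s$.

The coins let a half-duplex attacker check its forecasts, as in importance-weighted exploration (Auer et al., 2002). Write

$$a_s-p_s=\frac{\zeta_s}{\eta_s}(a_s-p_s)+\Big(1-\frac{\zeta_s}{\eta_s}\Big)(a_s-p_s).$$

The attacker sees $a_s$ whenever $\zeta_s=1$. So the first term is a martingale difference for the filtration generated by the views and past coins. The second is a martingale difference for the filtration generated by $x_0$ and past coins. Both have second moment at most $(s+1)^{1/2}$. By Lemma 2.1 and Fubini's theorem, we can fix a coin sequence such that $\sum_{i<s}\zeta_i=o(s)$ and

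$$S_s=\sum_{i<s}p_i+o(s)\quad\text{a.s.} \tag{9}$$

The policy is now deterministic. Fix an initial state for which (6), (9) and Lemma 3.2 hold.

*Step 2: exhaustion times.* Choose integers $b_k\to\infty$ with $\vartheta_{b_k}\to2$. Let $T_k$ be the first time $s\ge b_k$ at which the first two conditions in (8) hold and the third fails.

This time is finite. Otherwise, take $s\to\infty$ with $\vartheta_s\to-2$. By (7), all but $o(s)$ steps of $[\varepsilon s,s)$ would be jammed, which contradicts $\Phi_s\le\rho s$ when $\varepsilon<1-\rho$.

By definition, $\Phi_{T_k}/T_k\to\rho$. Also $\vartheta_{T_k}<1$, so (7) gives $b_k/T_k\to0$. At every step $i\in[b_k,T_k)$ with $\zeta_i=0$, we have $j_i=1$ exactly when $p_i>\vartheta_i$.

*Step 3: passage to the limit.* Along a subsequence, $\vartheta_{T_k}$ converges to some $\theta\le1$, and the empirical distributions of $\{(p_i,j_i)\}_{i<T_k}$ converge weakly on $[0,1]\times\{0,1\}$. Let $(p,j)$ have the limiting law. Step 2 and (7) imply that $\mathbb Ej=\rho$ and, with probability one,

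$$p\ge\theta\ \text{ on }\{j=1\},\qquad p\le\theta\ \text{ on }\{j=0\}. \tag{10}$$

Put $f:=\mathbb Ep$ and $g:=\mathbb E[(1-j)p]$. By (9), $f\le\limsup_sS_s/s$. By (6) and Lemma 3.2 s1), $g\ge\gamma(f)$. If $f=1$, there is nothing more to prove. Otherwise $g>0$, and (10) gives $\theta>0$.

Replace $p$ by a variable $p'$ with the same conditional mean given $(p,j)$, taking values in $\{0,\theta\}$ when $j=0$ and in $\{\theta,1\}$ when $j=1$. This is possible by (10). Let $\alpha$ and $\beta$ be the probabilities of $p'>\theta$ and $p'=\theta$. Then

$$f=\alpha+\beta\theta,\qquad g=\theta\Pr(p'\ge\theta,\ j=0)=\theta(\alpha+\beta-\rho).$$

*Step 4: verification of (4).* For a full-duplex attacker, concavity and Lemma 3.2 s3) give

$$\beta H(\theta)=\mathbb EH(p')\le\mathbb EH(p)\le Lg.$$

For a half-duplex attacker, $H(p)\ge pH(\theta)/\theta$ on $\{j=0\}$. Hence

$$gH(\theta)/\theta\le\mathbb E[(1-j)H(p)]\le Lg,$$

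so $H(\theta)\le L\theta$. An informed attacker can compute $a_s$, so $p\in\{0,1\}$. Then $g>0$ and (10) force $\theta=1$. In each case the triple is feasible, and $f\ge f_{\min}$.

If the sampling decisions ignore the symbol values, every attacker can compute them recursively. Then again $\theta=1$, and $f\ge\rho+r$. ∎

**Remark 3.2** (Immediate retransmission). The resilient scheme of Liu et al. (2023) has bounded inter-sampling times and samples at the next step after every loss. Take times $T_k$ with $T_{k-1}/T_k\to0$, and jam the intervals $[(1-\rho)T_k+T_{k-1},T_k)$. This admissible attack uses no observations and forces $\limsup_sS_s/s\ge\rho$. To sample less often, a scheme must sometimes go back to sleep after a loss.

## 4 Self-triggered Control: Optimal Schemes

We now approach the lower bound for the two duplex classes. The first step is to create some slack in the constraints.

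**Lemma 4.1.** *Consider either duplex class, and let $\varepsilon>0$. There are $r'\in(r,1-\rho)$ and a triple with rational $\alpha>0$ and rational $\beta$ such that*

$$f<\min\{1,f_{\min}+\varepsilon\},\qquad g>\gamma'(f),$$

*and the inequality in (4) is strict. Here $\gamma'$ denotes (3) with $r'$ in place of $r$.*

**Proof.** Start from a minimizer of (5), which has $g>0$. Move $(\alpha,\beta)$ slightly along the segment toward $(1,0)$. Neither $f$ nor $g$ decreases, and in the full-duplex case (4) becomes strict.

If $\theta=1$, then $\alpha+\beta=f<1$, so $g$ has increased strictly. Moreover, (4) is strict because $H(1)=0$. If $\theta<1$, increase $\theta$ slightly as well. This increases $g$ strictly, keeps the full-duplex inequality strict, and makes the half-duplex inequality strict.

In both cases $g>\gamma(f)$. Strict inequalities survive a rational approximation of $(\alpha,\beta)$ and a small increase of $r$. ∎

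Fix these parameters. Choose a periodic sequence $\pi_s$ that takes the values $1$, $\theta$, $0$ with frequencies $\alpha$, $\beta$, $1-\alpha-\beta$. Our mechanisms make the attacker's forecast track $\pi_s$. They also sample at all steps $s<n$ and obey the *guard*

$$a_s=1\quad\text{whenever}\quad D_s<\Gamma_s:=s\,\gamma'(S_s/s),\qquad\Gamma_0:=0. \tag{11}$$

For uniform stability, the guard says that each delivery pays for $(1-\rho-r')/r'$ idle steps.

### 4.1 Encoding Scheme

We use a standard successive-refinement encoder, in the spirit of Nair and Evans (2003). Take a basis $e_1,\dots,e_n$ such that each $e_i$ lies in a real generalized eigenspace of $A$, with eigenvalue modulus $\mu_i$. Write

$$x_0=R\sum_i(2\xi_i-1)e_i,\qquad\xi\in[0,1)^n,$$

where $R$ is a multiple of $E_{in}$ large enough for this set to cover $\mathcal X$. Whenever this encoder is used, we let $\mathbb P$ be the uniform law of $\xi$. An almost sure statement then holds for almost every $x_0\in\mathcal X$.

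Since $h<r'L$, there are $\omega_1\in(0,\omega)$ and positive rationals $\nu_i$ with

$$\sum_i\nu_i=1,\qquad\nu_ir'L\ge\ln^+(\mu_i/\omega_1). \tag{12}$$

Interleave the base-$M$ digits of $\xi_1,\dots,\xi_n$ periodically, with frequencies $\nu_i$, into one sequence. Under $\mathbb P$, its terms are independent and uniform on $\{0,\dots,M-1\}$.

During the first $n$ steps the encoder sends the symbol $0$. It knows the inputs from the record, so it can then recover $x_0$ by observability. From then on it sends the first digit that has not yet been delivered.

The controller forms an estimate $\hat x_{0|s}$ of $x_0$ by setting all digits not delivered before time $s$ to zero. It applies

$$u_s=K\hat x_s,\qquad\hat x_s:=A^s\hat x_{0|s}+\sum_{i<s}A^{s-1-i}Bu_i,$$

where $K$ is a deadbeat gain, that is, $(A+BK)^n=0$.

**Lemma 4.2.** *Let $r'\in(r,1-\rho)$ and $\omega'\in(\omega_1,\omega)$, and suppose the first $n$ steps are sampled.*

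- s1) *For every $k_0$ there is $\Omega$, independent of $E_{in}$, such that $\|x_s\|\le\Omega E_{in}\omega'^s$ along every trajectory with $D_s\ge r's-k_0$ for all $s$.*
- s2) *If (11) is obeyed with the function $\gamma'$ for uniform stability, then the scheme is uniformly stabilizing.*

**Proof.** Under the condition in s1), the controller knows at least $\nu_ir's-c$ digits of $\xi_i$ at time $s$. Also, $\|A^se_i\|\le c(s+1)^n\max\{\mu_i,\omega_1\}^s$. By (12),

$$\|x_s-\hat x_s\|=\|A^s(x_0-\hat x_{0|s})\|\le cE_{in}(s+1)^n\omega_1^s.$$

Since $x_{s+1}=(A+BK)x_s-BK(x_s-\hat x_s)$ and $A+BK$ is nilpotent, s1) follows.

For s2), put $c':=r'/(1-\rho-r')$, so that $\Gamma_s=c'Z_s$. The count $Z_s$ can increase only when $D_s\ge c'Z_s$. Hence $Z_s\le1+D_s/c'$ at all times. Every step is idle, delivered or attacked, so (2) gives

$$(1-\rho)s-\kappa\le Z_s+D_s\le1+\frac{1-\rho}{r'}D_s.$$

Thus s1) applies with $k_0=\kappa+1$, for every initial state and every admissible attack. ∎

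### 4.2 Self-triggering Scheme: Full-duplex Attacker

The mechanism keeps two integers $0\le z_s<m_s$. The attacker can compute $m_s$, and $z_s$ holds the secrecy not yet spent. The update is a form of the interval algorithm for random number generation (Han and Hoshi, 1997).

Choose $\varepsilon_1\in(0,Lg-\beta H(\theta))$. Choose $\bar m\ge2$ such that $|H(p)-H(p')|\le\varepsilon_1$ whenever $|p-p'|\le1/\bar m$. Start from $(m_n,z_n)=(1,0)$. Call a step $s\ge n$ *forced* if $m_s<\bar m$ or $D_s<\Gamma_s$, and set

$$k_s:=\begin{cases}m_s,&\text{if $s$ is forced},\\ \lceil\pi_sm_s\rceil,&\text{otherwise},\end{cases}\qquad a_s=1\iff z_s<k_s. \tag{13}$$

The update rule is

$$(m_{s+1},z_{s+1}):=\begin{cases}(m_s-k_s,\ z_s-k_s),&\text{if the step is idle},\\ (k_s,\ z_s),&\text{if the packet is lost},\\ (Mk_s,\ Mz_s+q),&\text{if symbol $q$ is delivered}.\end{cases} \tag{14}$$

**Theorem 4.1.** *Take the parameters of Lemma 4.1 for the full-duplex class. The scheme given by Section 4.1 and (13)–(14) is stabilizing in the chosen sense and has bounded inter-sampling times. Under every admissible full-duplex policy, $S_s/s\to f$ a.s.*

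**Proof.** The sensor samples whenever $\pi_s=1$. Since $\alpha>0$, the inter-sampling times are bounded.

Fix a policy. We claim that $m_s$ and $k_s$ are functions of $o_s$. We also claim that, given $o_s$, the integer $z_s$ is uniform on $\{0,\dots,m_s-1\}$, and the undelivered digits are uniform and independent of each other and of $z_s$.

This is true at $s=n$. Observing $a_s$ restricts $z_s$ to one of two subintervals, on which it remains uniform. A delivery appends an independent uniform digit. The counts $D_s$ and $S_s$ are functions of $o_s$. So the claims follow by induction from (14).

Consequently $p_s=k_s/m_s$. At forced steps $p_s=1$, and at the other steps

$$\pi_s\le p_s\le\pi_s+1/m_s. \tag{15}$$

In particular, $p_s\ge\pi_s$ and $H(p_s)\le H(\pi_s)+\varepsilon_1$ at every step. The differences $a_s-p_s$ are martingale differences for the views, so a.s.

$$S_s=\sum_{i<s}p_i+o(s)\ge fs-o(s). \tag{16}$$

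Moreover, $(1-j_i)p_i\ge\min\{\pi_i,\theta\}-\theta j_i$. Lemma 3.2 s1) and (2) give

$$D_s\ge\theta(\alpha+\beta)s-\theta\Phi_s-o(s)\ge gs-o(s). \tag{17}$$

By (14), each step multiplies $m_s$ by $\mathbb P(a_s\mid o_s)$, and each delivery also multiplies it by $M$. Hence Lemma 3.2 s2) and (17) yield

$$\ln m_s=L(D_s-D_n)+\ln\mathbb P(o_s)\ge\big(Lg-\beta H(\theta)-\varepsilon_1\big)s-o(s). \tag{18}$$

Thus $m_s\to\infty$ a.s. By (16) and (17), $D_s-\Gamma_s\ge(g-\gamma'(f))s-o(s)$, which also tends to infinity. Therefore only finitely many steps are forced. Now (15) and (16) give $S_s/s\to f$.

In the uniform case, stability follows from Lemma 4.2 s2). In the almost sure case, $D_s\ge\Gamma_s=r's$ for all large $s$, and Lemma 4.2 s1) applies. ∎

The effect does not depend on our particular encoder. By (F2), every stabilizing encoder must extract entropy from the plant at rate at least $h$, and that entropy can be reused.

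**Theorem 4.2.** *Consider any encoder and controller that can be run with every sampling sequence beginning with $n$ samples, and that have property s1) of Lemma 4.2 on $\mathcal X$ for some $r'\in(r,1-\rho)$ and $\omega'<\omega$. Let a triple with rational $\alpha,\beta$ satisfy*

$$g>\frac{r'(1-f)}{1-\rho-r'},\qquad\beta H(\theta)<h.$$

*Then some self-triggering mechanism makes the scheme uniformly stabilizing, with $S_s/s\to f$ a.s. under every admissible full-duplex policy.*

**Proof.** Let $\mathbb P$ be uniform on $\mathcal X$. Choose $\pi_s$ and $\bar m$ as above, now with $\varepsilon_1<h-\beta H(\theta)$, and use the guard for uniform stability.

At time $s\ge n$, list in lexicographic order all records that have the same idle, lost and delivered steps as $w_s$ and that agree with the earlier decision rules. Weight each record by the volume of the initial states that generate its symbols under this pattern, and normalize. Under any full-duplex policy, these weights are the conditional probabilities of the records given $o_s$. Let $1/m_s$ be the largest weight, with $m_s:=1$ if all volumes vanish.

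Sample if $m_s<\bar m$ or $D_s<\Gamma_s$. Otherwise, sample exactly when $w_s$ lies in the shortest initial segment of the list with weight at least $\pi_s$. Then (15)–(17) hold as before. The proof of Lemma 4.2 s2) gives uniform stability.

By (F2), every record of length $s$ has probability at most $ce^{-hs}$. So (18) can be replaced by

$$\ln m_s\ge hs+\ln\mathbb P(o_s)-\ln c\ge\big(h-\beta H(\theta)-\varepsilon_1\big)s-o(s).$$

The rest of the proof of Theorem 4.1 is unchanged. ∎

### 4.3 Self-triggering Scheme: Half-duplex Attacker

A half-duplex attacker learns less. However, the scheme cannot tell which idle steps were overheard, so it cannot track what the attacker knows. We use one public table that works for all observation patterns at once.

A *table* assigns a bit $\Psi(u,v)$ to each time $u$ and each finite string $v$ of symbols. A *description* at time $u$ consists of an integer $\sigma\ge2$ with $\sigma^2\le u$, together with a label "delivered", "lost", "idle" or "hidden" for each step in $[\sigma,u)$.

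Let $n_i$ be the number of steps in $[\sigma,i)$ labeled "delivered". The *list* of the description consists of all strings $v$ of length $n_u$ with the following property. For each step $i\in[\sigma^2,u)$ that is not hidden, the table entry for time $i$ and the first $n_i$ symbols of $v$ is $0$ if the label is "idle", and $1$ otherwise.

**Lemma 4.3.** *There are a table and a time $u_0$ such that:*

- s1) $\Psi(u,v)=\pi_u$ *whenever* $\pi_u\in\{0,1\}$;
- s2) *for every description at a time $u\ge u_0$ whose list has at least $u^4$ elements, the fraction of strings in the list with $\Psi(u,v)=1$ is within $1/u$ of $\pi_u$.*

**Proof.** Draw the entries independently, with $\Psi(u,v)$ having mean $\pi_u$. Then s1) holds with probability one. A list at time $u$ depends only on entries for earlier times. By the inequality of Hoeffding (1963), a given description violates s2) with probability at most $2e^{-2u^2}$. There are at most $u4^u$ descriptions at time $u$. By Borel–Cantelli, almost every table satisfies s2) for some $u_0$. ∎

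Fix such a table. The mechanism samples at all $s\le n$ and then works in rounds, the first of which starts at time $n+1$. A round starting at $\sigma$ proceeds as follows, with $t:=\sigma^2$.

1. Sample at every step of $[\sigma,t)$.
2. At each step $u\ge t$, test whether
$$D_u<\Gamma_u\qquad\text{or}\qquad S_u-S_t>(f+\varepsilon)u. \tag{19}$$
If so, start a new round at $u$. Otherwise set $a_u:=\Psi(u,v_u)$, where $v_u$ is the string delivered in $[\sigma,u)$.

**Theorem 4.3.** *Take the parameters of Lemma 4.1 for the half-duplex class. The scheme given by Section 4.1 and the mechanism above is stabilizing in the chosen sense and has bounded inter-sampling times. Under every admissible half-duplex policy, $\limsup_sS_s/s\le f+\varepsilon$ a.s.*

**Proof.** The mechanism obeys (11) and samples whenever $\pi_s=1$. By Lemma 4.2 and (19), it suffices to show that a.s. some round never ends.

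Put $\delta:=L\theta-H(\theta)\in(0,L]$ and $b:=\alpha+\beta-\rho>0$. Choose an integer $N$, and then $\eta>0$, such that

$$\frac{\ln2}N\le\frac{\delta b}4,\qquad(\delta+2)\eta\le\frac{\delta b}4,\qquad3N\eta\le\varepsilon,\qquad g-3\eta>\gamma'(f-4N\eta). \tag{20}$$

Fix a policy, and condition on a record $w_\sigma$ at which a round starts. The undelivered digits are still independent and uniform. We analyze the modified process in which the test (19) is ignored. It agrees with the true process until the round ends. Below, $\sigma$ is large in terms of the fixed parameters, $u_0$ and $\kappa$ only.

*Step 1: an auxiliary observer.* Fix a residue class $\mathcal R$ modulo $N$. Consider an observer who has the attacker's view and also sees $a_i$ for $i\in\mathcal R$. Its knowledge at time $u\ge t$ is a description, in which the hidden steps are the attacked steps $i\ge t$ outside $\mathcal R$.

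A realizable description occurs exactly when the first $n_u$ digits not delivered before $\sigma$ form a string in its list. Hence, given this knowledge, $v_u$ is uniform on the list. Let $m_u$ be the size of the list, and let $\hat p_u$ be the observer's conditional probability of $a_u=1$. Then $\hat p_u$ is the fraction in Lemma 4.3 s2).

We have $\ln m_t=L(D_t-D_\sigma)$. An observed step multiplies $m_u$ by $\hat p_u$ or $1-\hat p_u$, and a delivery also multiplies it by $M$. So the conditional mean of $\ln m_{u+1}-\ln m_u$ is

$$\begin{cases}L\hat p_u-H(\hat p_u),&j_u=0,\\ -H(\hat p_u),&j_u=1,\ u\in\mathcal R,\\ 0,&\text{otherwise},\end{cases}$$

and its second moment is at most $2L^2+4$.

Apply Lemma 2.1 to three sequences: these increments minus their conditional means, the terms $d_u-(1-j_u)\hat p_u$, and the terms $\mathbf 1_{u\in\mathcal R}(a_u-\hat p_u)$. Do this for all $N$ residue classes. Outside an event of probability at most $c/\sigma^2$, all $3N$ sums over $[t,u)$ have modulus at most $\eta u$ for every $u\ge t$. We work outside that event.

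*Step 2: the lists stay large.* Let $U_u$ count the unattacked steps $i\in[\sigma,u)$ with $i<t$ or $\pi_i>0$. By (2) and $u\ge\sigma^2$,

$$U_u\ge bu-\sigma-\kappa-c\ge(b-\eta)u.$$

Suppose that $m_i\ge i^4$ for $t\le i<u$, which is vacuous for $u=t$. Then $|\hat p_i-\pi_i|\le1/t$ for these $i$. By uniform continuity,

$$L\hat p_i-H(\hat p_i)\ge L\pi_i-H(\pi_i)-\eta.$$

The quantity $L\pi_i-H(\pi_i)$ is zero if $\pi_i=0$, and at least $\delta$ otherwise. Using (20), we obtain

$$\ln m_u\ge\delta U_u-2\eta u-\Big(\frac uN+1\Big)\ln2\ge\frac{\delta b}2u-\ln2\ge4\ln u.$$

By induction, $m_u\ge u^4$ and $|\hat p_u-\pi_u|\le1/t\le\eta$ for all $u\ge t$ and all residue classes.

*Step 3: the test never fires.* The second martingale bound gives

$$D_u\ge\theta U_u-2\eta u\ge(g-3\eta)u.$$

Summing the third bound over the residue classes gives

$$|S_u-S_t-f(u-t)|\le2N\eta u+c\le3N\eta u.$$

Thus $S_u-S_t\le(f+\varepsilon)u$. Since $S_t\ge t-\sigma$, we also have $S_u\ge(f-4N\eta)u$. By (20), $\Gamma_u\le u\gamma'(f-4N\eta)<D_u$. So neither condition in (19) ever holds.

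We have shown that, for large $\sigma$, the probability that a round starts at $\sigma$ and later ends is at most $c/\sigma^2$. By Borel–Cantelli, a.s. only finitely many rounds end. ∎

### 4.4 The Exact Trade-off

**Theorem 4.4.** *Let Assumptions 2.1–2.3 hold. For both stability notions and all three attacker classes,*

$$f^*=f_{\min}.$$

*Every larger rate is guaranteed by a scheme that has bounded inter-sampling times and does not use the value of $\kappa$.*

**Proof.** Theorem 3.1 gives $f^*\ge f_{\min}$. For the duplex classes, the reverse inequality follows from Lemma 4.1 and Theorems 4.1 and 4.3.

For the informed class, take $r'>r$ close to $r$. Sample the first $n$ steps, and then follow a periodic schedule with a rational rate slightly above $\rho+r'$. Every admissible attack leaves $D_s\ge r's-\kappa-c$, so Lemma 4.2 s1) gives uniform stability. ∎

To evaluate (5), let $f_0$ be the solution of $(1-\rho)f=\gamma(f)$. Explicitly,

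$$f_0=\frac r{1-\rho}\ \ \text{(almost sure stability)},\qquad f_0=\frac r{(1-\rho)^2+\rho r}\ \ \text{(uniform stability)}.$$

Define $\varphi,\theta_M\in(0,1)$ by

$$H(\varphi)=(1-\rho)L\varphi,\qquad H(\theta_M)=L\theta_M,$$

and let $f_1$ be the solution of $f-\rho\theta_M=\gamma(f)$.

**Theorem 4.5.** *Let Assumptions 2.1–2.3 hold, and fix either stability notion. For the half-duplex attacker, $f^*=\max\{f_0,f_1\}$. For the full-duplex attacker:*

- s1) $f^*\ge f_0$, *with equality if and only if $H(f_0)\le(1-\rho)Lf_0$. For almost sure stability, this condition reads $H(f_0)\le h$.*
- s2) *If $\min\{M^\rho,M^{1-\rho}\}\ge4$, then $f^*=\max\{f_0,\varphi\}$.*
- s3) *If $M\le16$, then $f^*\ge\rho$. If $M\ge17$, then $f^*<\rho$ whenever $h$ is small enough in terms of $M$ and $\rho$.*

**Proof.** Every triple satisfies

$$g\le(1-\rho)\theta(\alpha+\beta)\le(1-\rho)f. \tag{21}$$

Thus feasibility implies $f\ge f_0$.

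For the half-duplex class, feasibility also gives $\theta\ge\theta_M$ and $\gamma(f)\le g\le f-\rho\theta$. Hence $f\ge f_1$. Conversely, for $f=\max\{f_0,f_1\}$ and $\theta=\max\{\theta_M,f\}$, the triple $(0,f/\theta,\theta)$ has $g=f-\rho\theta\ge\gamma(f)$ and is feasible.

Now consider the full-duplex class. When $f<1$, equality holds throughout (21) only for the triple $(0,1,f)$. So $f^*=f_0$ exactly when $(0,1,f_0)$ is feasible. This proves s1).

Put $\psi(p):=1-H(p)/(Lp)$. The full-duplex constraint in (4) is equivalent to

$$\rho\le\alpha+\beta\psi(\theta). \tag{22}$$

We claim that the tangent line $l_x$ to $\psi$ at any $x\in(0,1/2]$ lies above $\psi$ on $(0,1]$. Indeed,

$$L\psi'(p)=-\frac{\ln(1-p)}{p^2}=\sum_{k\ge1}\frac{p^{k-2}}k$$

is strictly convex and tends to infinity as $p\to1$. Its derivative at $1/2$ is $8-16\ln2<0$. So there is $p_*\in(1/2,1)$ such that $\psi$ is concave on $(0,p_*]$ and convex on $[p_*,1]$.

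The value $l_x(1)=\psi(x)+(1-x)\psi'(x)$ has derivative $(1-x)\psi''(x)<0$ on $(0,1/2]$, and it equals $1$ at $x=1/2$. Hence $l_x(1)\ge1=\psi(1)$. Concavity gives $l_x\ge\psi$ on $(0,p_*]$, and convexity extends this to $[p_*,1]$. The claim follows.

For s2), the condition $M^{1-\rho}\ge4$ means $\varphi\le1/2$. Since $\psi(\varphi)=\rho$ and $M^\rho\ge4$,

$$l_\varphi(0)=\rho+\frac{\ln(1-\varphi)}{L\varphi}\ge\rho-\frac{\ln4}L\ge0.$$

By (22) and the claim, every feasible triple satisfies

$$l_\varphi(\varphi)=\rho\le\alpha\,l_\varphi(1)+\beta\,l_\varphi(\theta)+(1-\alpha-\beta)\,l_\varphi(0)=l_\varphi(f).$$

The line $l_\varphi$ is increasing, so $f\ge\varphi$. The triple $(0,1,\max\{f_0,\varphi\})$ is feasible, which proves s2).

For s3), note that $l_{1/2}(p)=1-(1-p)(\ln16)/L$. If $M\le16$, then $\psi(p)\le l_{1/2}(p)\le p$, and (22) gives $\rho\le f$.

If $M\ge17$, then $\psi(1/2)\in(1/2,1)$. Take $\theta=1/2$, $\beta=\min\{\rho,1-\rho\}$ and $\alpha=\rho-\beta\psi(1/2)$. This triple satisfies (22), and it has $f<\rho$ and $g=\beta(\ln2)/L$. It is feasible for small $h$, because $\gamma(f)\to0$ as $h\to0$. ∎

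For almost sure stability, s2) is the formula stated in the introduction.

**Remark 4.1** (Inter-sampling time and resilience). For fixed $\rho$, $\varphi\sim e\,M^{-(1-\rho)}$ as $M\to\infty$. So against a full-duplex attacker, the guaranteed mean inter-sampling time cannot exceed about $M^{1-\rho}/e$, however weak the instability is. For schedules that ignore the symbols, it cannot exceed $1/\rho$, however large the packets are. For a fixed plant and fixed $\rho$, the ratio $(\rho+r)/f^*$ tends to infinity with $M$.

**Remark 4.2** (Secret randomness). A secret random key shared by encoder and controller, and independent of $x_0$, cannot lower the rate below $f_0$. To see this, fix the key and jam each step independently with probability $\rho-\varepsilon$, as long as (2) permits. The budget binds only finitely often, so $D_s=(1-\rho+\varepsilon)S_s+o(s)$ a.s. Now apply (6) and let $\varepsilon\to0$. Hence a key is of no use whenever Theorem 4.5 gives $f^*=f_0$.

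**Remark 4.3** (Scope). The lower bound uses the attacker's freedom under (2) to save its budget. If the duration is bounded on every interval, as in De Persis and Tesi (2015), our schemes remain valid, but we do not claim that they are optimal. The gains require that the attacker cannot sense and jam within one step. The encoder of Section 4.1 relies on an exact, noise-free model. The integers in (14) have $O(s)$ digits, and the table in Lemma 4.3 is shown to exist but is not constructed.

## 5 Numerical Example

We evaluate the formulas for the batch reactor with the matrices given by Liu et al. (2023, Section 5). Its continuous-time state matrix has one unstable eigenvalue, approximately $1.996$. With their step length $0.005$ and $\omega=1$, we get $h\approx0.00998$. Two outputs with $101$ levels each give $M=101^2$, so $r\approx1.081\times10^{-3}$. The condition of Theorem 4.5 s2) holds for $0.151\le\rho\le0.849$.

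The table shows the minimum number of samples per $1000$ steps for uniform stability. The entries are values of the formulas, not simulation results.

| $\rho$ | Time-triggered, or informed attacker | Self-triggered, full-duplex attacker | Self-triggered, half-duplex attacker |
|---|---|---|---|
| 0.16 | 161.1 | 1.53 | 1.53 |
| 0.30 | 301.1 | 4.24 | 2.20 |
| 0.50 | 501.1 | 26.6 | 4.31 |

Against the full-duplex attacker, self-triggering lowers the rate by factors of about $105$, $71$ and $19$. At $\rho=0.16$ the minimum is $f_0$, so a secret key would not help. At $\rho=0.3$ and $\rho=0.5$ the minimum is $\varphi$, and the entropy of the schedule sets the limit. Against the half-duplex attacker, the minimum is $f_0$ in all three cases.

## 6 Conclusions

We determined the minimum average sampling rate for self-triggered quantized stabilization of noise-free linear plants, with acknowledged packets and a DoS duration bound counted from time zero. If the attacker reads the packets, a periodic schedule is already optimal. If it sees only past transmission times, the quantized data can conceal the schedule. The minimum rate is then fixed by two requirements: enough deliveries to stabilize the plant, and enough entropy to keep the sampling times unpredictable. The worst-case versions of our schemes remain exponentially stable even if secrecy fails.

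It remains open to find the exact rate under a prescribed maximum inter-sampling time, with unreliable acknowledgments, or for disturbed plants with a duration bound on every interval.
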